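\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{const}{Construction}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pf}{\noindent\textbf{Proof: }}

\begin{document}

\title{Worst-Case Limits of Bounded-Density Codes for Network Broadcast with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memoryless source is to be broadcast over an acyclic network to terminals with side information. The cut-set bound is achievable, but the efficient construction of Salamatian, Cohen and M\'edard requires the network to support a degraded message set. They suggest that LDPC codes relax this requirement.

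We show that, in the worst case over networks, codes of a fixed density gain nothing. In the schemes we consider, each terminal first recovers, without its side information, a syndrome whose Tanner graph has at most $w$ edges per source symbol. The checks may be nonlinear, may differ between terminals, and may act on any common precoding with $w$ bits per source symbol. The network code is arbitrary. Take $K$ classes of terminals, with conditional entropies $0=h_0\le h_1\le\dots\le h_K<w$ and rational min-cuts $\rho_1\le\dots\le\rho_K$. Such schemes exist on every network if $\sum_i(h_i-h_{i-1})/\rho_i<1$. If the sum exceeds $1$, they fail on some network, which depends on $w$. The loss relative to the cut-set bound can approach a factor $K$. We also reverse the duality between the two problems: for each $w$, every degraded message set problem reduces, with arbitrarily small rate loss, to broadcast with side information at density $w$ on a larger network.
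\end{abstract}

\begin{IEEEkeywords}
Network Coding, Side Information, LDPC Codes, Degraded Message Sets, Common Information
\end{IEEEkeywords}

\section{Introduction}

A server often has to deliver the same data to many users who already hold an older or noisier copy of it. A memoryless source $X$ can be delivered to all of them as soon as the min-cut to each terminal exceeds the entropy of $X$ given that terminal's side information \cite{BE}. Practical Slepian--Wolf decoders, however, expect the syndrome of a structured code, and coding inside the network mixes the syndrome bits together.

Salamatian, Cohen and M\'edard \cite{SCM} address this by sending nested syndromes. For side information forming a Markov chain, they obtain efficient codes whenever the network supports a \emph{degraded message set} at the corresponding rates \cite[Thm.~5]{SCM}. They call this a duality, and establish it in one direction. Its hypothesis can be much stronger than the cut-set condition, as is known from priority encoding and multilevel diversity coding \cite{PET,YZ}. They remark that LDPC codes should weaken the hypothesis, since a terminal can use almost any large enough set of rows of a random sparse matrix \cite[Remark~5]{SCM}.

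Avin \emph{et al.} \cite{ABCL} allow more freedom still: each terminal recombines the equations it receives into a sparse matrix of its own. Their lower bound on the resulting density concerns i.i.d.\ random matrices, so it does not apply to codes designed for the network. Point-to-point density bounds \cite{SU} apply to designed codes, but they diverge only as the gap to capacity vanishes.

In this paper we determine how much these freedoms can guarantee when the density is bounded independently of the network. We consider \textbf{schemes of density $w$}. In such a scheme a block of $n$ source symbols is precoded into $wn$ bits. Each terminal recovers, from the network alone, its own list of checks on these bits, of total arity at most $wn$. It then decodes the source from the checks and its side information.

\subsection{Main Contribution}

Table~\ref{tab} compares our results with earlier ones. We first construct a network in which sparse checks are forced to be \emph{common information} (Theorem~\ref{thm:common}). The checks recovered by a random terminal are nearly determined by what a second, independently chosen terminal receives. This holds for every code, although the two terminals typically share no edge.

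We then find the exact min-cut threshold above which every network admits a scheme of density $w$ (Theorem~\ref{thm:cut}). Once $w$ exceeds the conditional entropies, the threshold does not depend on $w$, and nested syndromes already attain it. In this worst-case sense, the construction of \cite{SCM} cannot be improved by sparse codes.

Finally, we prove a converse to the duality (Theorem~\ref{thm:dual}). Given $w$ and any network, we extend the network so that a scheme of density $w$ on the extension yields a degraded message set code on the original, at nearly the same rates.

\begin{table*}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Class of schemes & Threshold for success on every network & Relation to degraded message sets\\ \hline
Unrestricted & $\max_i h_i/\rho_i=1$ \cite{BE} & not needed\\ \hline
Nested syndromes & $\sum_i (h_i-h_{i-1})/\rho_i=1$ \cite{SCM,PET,YZ} & used by construction \cite{SCM}\\ \hline
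Terminal-dependent checks, fixed density $w>h_K$ & $\sum_i (h_i-h_{i-1})/\rho_i=1$ (Section~\ref{sec:cut}) & approximate reverse reduction (Section~\ref{sec:dual})\\ \hline
\end{tabular}
\caption{Terminals of class $i$ have conditional entropy $h_i$ and min-cut $\rho_i$, both nondecreasing in $i$.}\label{tab}
\end{table*}

\section{Background and Notations}

All random variables are finite, logarithms are binary, and $H_b$ is the binary entropy function. A network $\cG$ is a finite acyclic directed graph with positive rational capacities, in bits per source symbol. It has a source node $s$, and its terminals are sinks, divided into nonempty classes $\cT_1,\dots,\cT_K$. We write $\cT_{\ge i}=\cT_i\cup\dots\cup\cT_K$, and $\rho(s;t)$ for the min-cut from $s$ to $t$.

The tuple $(X,Y_1,\dots,Y_K)$ is drawn i.i.d.\ $n$ times. Node $s$ observes $\bX=X^n$. Each terminal of $\cT_i$ observes $Y_i^n$ and wants $\bX$. We put $h_i=H(X|Y_i)$ and assume $0=h_0\le h_1\le\dots\le h_K$. No Markov condition is imposed.

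In a code of length $n$, an edge of capacity $c$ carries a message with at most $2^{nc}$ values. The message is a function of those entering the tail of the edge, or of $\bX$ if the tail is $s$. We denote by $W_v$ the messages entering node $v$.

\begin{definition}
Let $Z\in\{0,1\}^N$. A \emph{check} is a Boolean function of $Z_\sigma$, for a specified nonempty set $\sigma$ of coordinates. Its \emph{arity} is $|\sigma|$. A \emph{sparse syndrome} of $Z$ is the vector of values of a fixed list of checks whose arities sum to at most $N$.
\end{definition}

\begin{definition}\label{def:scheme}
Let $w$ be a positive integer. A \emph{scheme of density $w$} is a sequence of codes with $n\to\infty$, each equipped with a function $Z\in\{0,1\}^{wn}$ of $\bX$ and a sparse syndrome $S_t$ of $Z$ for every terminal $t$. For $t\in\cT_i$ we require that, with vanishing error probability,
\begin{itemize}
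\item $S_t$ can be recovered from $W_t$, and
\item $\bX$ can be recovered from $(S_t,Y_i^n)$.
\end{itemize}
\end{definition}

Checks of arity one give the schemes in which terminals receive nested, or arbitrary, subsets of a common syndrome $Z$. For a binary source, let $Z$ be $\bX$ padded with zeros. This covers every linear scheme in which the equations reaching each terminal span the rows of a good parity-check matrix with at most $wn$ ones. By Fano's inequality, a scheme of density $w$ satisfies, for $t\in\cT_i$,
\begin{equation}\label{eq:fano}
H(S_t|W_t)=o(n),\qquad H(S_t)\ge nh_i-o(n).
\end{equation}

\begin{definition}
The \emph{degraded message set region} $\cR(\cG)$ is the closure of the set of vectors $0\le r_1\le\dots\le r_K$ for which every terminal of $\cT_i$ can recover the first $\lfloor nr_i\rfloor$ bits of a uniform string held by $s$, with vanishing error probability.
\end{definition}

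This region is unknown in general; see \cite{SPD} for special cases. The next lemma is the random-binning form of \cite[Thm.~5]{SCM}.

\begin{lemma}\label{lem:forward}
If $r\in\cR(\cG)$, $h_i<r_i$ for all $i$, and $w>h_K$, then $\cG$ has a scheme of density $w$.
\end{lemma}

\pf Let $Z$ be a uniformly random binning of $\bX$ into $wn$ bits. For a small $\gamma>0$ and $t\in\cT_i$, let $S_t$ be the first $\lfloor n(h_i+\gamma)\rfloor$ bits of $Z$. On average over the binning, $Z$ is uniform, so a degraded message set code delivers every $S_t$. On the same average, $(S_t,Y_i^n)$ determines $\bX$ with high probability \cite{SW}. Fix a binning whose total error probability is at most the average. \qed

\medskip
We use three standard results.
\begin{itemize}
\item \emph{Multicast} \cite{ACLY}. A common message can be sent to a set of terminals at any rate below their smallest min-cut.
\item \emph{Superposition coding} \cite{Berg,EK}. Consider a memoryless broadcast channel with outputs $W_t$. Let $M_1,\dots,M_K$ be functions of a random input, and write $M^j=(M_1,\dots,M_j)$. Independent messages can be sent simultaneously, the $j$th to all of $\cT_{\ge j}$, at rates arbitrarily close to $\min_{t\in\cT_{\ge j}}I(M_j;W_t|M^{j-1})$.
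\item \emph{Efron--Stein inequality} \cite[Ch.~3]{BLM}. Let $f$ be a function of independent $B_1,\dots,B_b$ with values in a Euclidean space, and let $f_l$ be any function not depending on $B_l$. Then $\EE\|f-\EE f\|^2\le\sum_l\EE\|f-f_l\|^2$.
\end{itemize}

\textbf{Posterior means:} Fix a function $Z\in\{0,1\}^N$ of $\bX$. For random vectors in $\mathbb{R}^N$ we use the inner product
\[
\langle\xi,\xi'\rangle=\frac1N\sum_{a=1}^N\EE[\xi_a\xi'_a],
\]
for which conditional expectations are orthogonal projections. We write $\mu(F)=\EE[Z|F]$. A variable is \emph{generated from} $(\bX,F)$ if it is a function of $\bX$, $F$ and fresh independent randomness.

Let $J_1,J_2,\dots$ be independent uniform coordinates, and let $O_\ell=(J_1,Z_{J_1},\dots,J_\ell,Z_{J_\ell})$. Revealing random coordinates in this way is the pinning method of \cite{Mon,RT}, and the following is its usual chain-rule estimate.

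\begin{lemma}\label{lem:pin}
Let $(\bX,D)$ be independent of the $J$'s, and put $F_\ell=(D,O_\ell)$. If $G$ is generated from $(\bX,F_\ell)$, then
\[
\sum_{\ell'\ge\ell}\|\mu(G,F_{\ell'})-\mu(F_{\ell'})\|^2\le I(G;\bX|F_\ell).
\]
\end{lemma}

\pf The index $J_{\ell'+1}$ is independent of $(G,\bX,F_{\ell'})$. Hence $I(G;F_{\ell'+1}|F_{\ell'})=\frac1N\sum_aI(G;Z_a|F_{\ell'})$. By Pinsker's inequality, this is at least the term indexed by $\ell'$. By the chain rule and data processing, these mutual informations sum to at most $I(G;\bX|F_\ell)$. \qed

\section{A Network that Forces Common Information}

\subsection{The construction}

\begin{const}\label{con:forest}
(Halving forest, with an integer $L\ge2$ and a rational $u>0$)
\begin{itemize}
\item Take finitely many complete $L$-ary trees of height $L$, directed towards the leaves, which have height $0$.
\item A node of height $j$ has exactly one incoming edge, of capacity $c_j=2^ju$. The edge into a root comes from a node outside the forest, which \emph{feeds} the tree.
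\item The only \emph{bundle} at a leaf is that leaf. A bundle at any other node is the union of two bundles at distinct children. A bundle at a node of height $j$ has \emph{height} $j$ and \emph{size} $c_j$.
\item A tuple $A$ of bundles is \emph{$\rho$-admissible} if they lie in distinct trees and their sizes sum to at least $\rho$.
\item To \emph{attach a terminal} to such a tuple, join each of its leaves to a new node by an edge of capacity $u$. Join that node to a new terminal by an edge of capacity $\rho$.
\end{itemize}
\end{const}

A tree carries a flow of value $c_j$ to any of its bundles of height $j$, by splitting the flow evenly at each branching. Thus an attached terminal has min-cut exactly $\rho$ when all trees are fed by $s$.

Let $W_B$ be the messages entering the leaves of a bundle $B$, and define $W_A$ likewise for a tuple. If $B$ has height $j$, then $H(W_B)\le nc_j$. If $B$ lies below $v$, then $W_B$ is a function of $W_v$.

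Put $\kappa=L/\sum_{j<L}c_j^{-1}$. A \emph{random bundle} has height $j\in\{0,\dots,L-1\}$ with probability $\kappa/(Lc_j)$, and is uniform given its height. Its mean size is $\kappa$, to which all these heights contribute equally. A \emph{random $b$-tuple} consists of $b$ independent random bundles. Entropies and norms are always computed for fixed bundles, and $\Av$ denotes the subsequent average over bundles. We set
\[
\lambda=(12/L)^{1/6}.
\]

The intuition is that a node does not know which two of its children will be read together. If it forwards pieces of its input unmixed, the children overlap and capacity is wasted. Only a few heights can waste much capacity, so at most heights little that is unmixed can remain.

\subsection{The case of one bundle}

In the rest of this section, a code of length $n$ is fixed on a network containing the forest.

\begin{lemma}\label{lem:waste}
Let $F$ be a random variable, $\zeta$ a random vector, and $T>0$. Suppose that every $G$ generated from $(\bX,F)$ satisfies
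\begin{equation}\label{eq:hyp}
\|\EE[\zeta|G,F]\|^2\le T\,I(G;\bX|F).
\end{equation}
Then, for a random bundle $B$,
\[
\Av\|\EE[\zeta|W_B,F]\|^2\le Tn\kappa\lambda^2 .
\]
\end{lemma}

\pf Let $e_j$ be the average of $H(W_B|F)$ over bundles of height $j$. For a node $v$ of height $j+1$, let $\iota_v$ be the average of $I(W_B;W_{B'}|F)/(nc_j)$ over bundles $B,B'$ at distinct children of $v$. The average of $\iota_v$ over nodes of this height is
\[
\frac{2e_j-e_{j+1}}{nc_j}=2\Big(\frac{e_j}{nc_j}-\frac{e_{j+1}}{nc_{j+1}}\Big).
\]
These terms telescope, and $e_0\le nc_0$. So if $j<L$ is uniform and $v$ is uniform at height $j+1$, the mean of $\iota_v$ is at most $2/L$.

Now fix $v$ of height $j+1$ and put $\xi=\EE[\zeta|W_v,F]$. By \eqref{eq:hyp}, $\|\xi\|^2\le2Tnc_j$. Let $B,B'$ be independent and uniform among the bundles at children of $v$, and write $\Av_v$ for the average over them. Let $P_B=\EE[\,\cdot\,|W_B,F]$ and $P=\Av_vP_B$. The operator $P$ is positive semidefinite. Since $P_B\zeta=P_B\xi$, we have $\Av_v\|P_B\zeta\|^2=\langle\xi,P\xi\rangle$.

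For fixed $B,B'$, use fresh randomness to draw $G$ from the conditional law of $W_{B'}$ given $(W_B,F)$. Then $\EE[\zeta|G,F]=\EE[P_B\zeta|G,F]$, and $(G,W_B,F)$ has the same law as $(W_{B'},W_B,F)$. Hence, by \eqref{eq:hyp} and data processing,
\[
\|P_{B'}P_B\xi\|^2=\|\EE[\zeta|G,F]\|^2\le T\,I(W_B;W_{B'}|F).
\]
The two bundles are at the same child with probability $1/L$, and the mutual information is always at most $nc_j$. By convexity,
\begin{align*}
\langle\xi,P^3\xi\rangle=\Av_v\|P_{B'}P\xi\|^2&\le\Av_v\|P_{B'}P_B\xi\|^2\\
&\le Tnc_j(\iota_v+1/L).
\end{align*}
H\"older's inequality in an eigenbasis of $P$ now gives
\begin{align*}
\langle\xi,P\xi\rangle&\le\|\xi\|^{4/3}\langle\xi,P^3\xi\rangle^{1/3}\\
&\le Tnc_j\,(4\iota_v+4/L)^{1/3}.
\end{align*}
Average over $v$, multiply by $\kappa/(Lc_j)$, and sum over $j<L$. By concavity of the cube root, the result is at most $Tn\kappa(12/L)^{1/3}$. \qed

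\medskip
Condition \eqref{eq:hyp} need not hold with a useful constant for $\zeta=Z-\mu(F)$, because a short key can unlock many bits. We therefore average over the number of revealed coordinates. For a window $\mathcal{I}=\{\ell_0,\dots,\ell_0+T-1\}$, define
\[
\nu(D)=\frac1T\sum_{\ell\in\mathcal I}\mu(D,O_\ell).
\]

\begin{lemma}\label{lem:one}
If $(\bX,D)$ is independent of the $J$'s, then, for a random bundle $B$,
\[
\Av\|\nu(D,W_B)-\nu(D)\|^2\le 2n\kappa\lambda/T .
\]
\end{lemma}

\pf All sums are over $\mathcal I$. Put $F_\ell=(D,O_\ell)$ and
\begin{align*}
\Delta_\ell&=\mu(W_B,F_\ell)-\mu(F_\ell),\\
\zeta_\ell&=\textstyle\sum_{\ell'\ge\ell}\big(Z-\mu(F_{\ell'})\big).
\end{align*}
The vector $\zeta_\ell$ does not depend on $B$. For $\ell\le\ell'$, the vector $\Delta_\ell$ is a function of $(W_B,F_{\ell'})$, so $\langle\Delta_\ell,\Delta_{\ell'}\rangle=\langle\Delta_\ell,Z-\mu(F_{\ell'})\rangle$. Therefore
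\begin{align}
\Big\|\sum_\ell\Delta_\ell\Big\|^2&\le2\sum_{\ell\le\ell'}\langle\Delta_\ell,\Delta_{\ell'}\rangle\nonumber\\
&=2\sum_\ell\big\langle\Delta_\ell,\EE[\zeta_\ell|W_B,F_\ell]\big\rangle.\label{eq:expand}
\end{align}

Let $G$ be generated from $(\bX,F_\ell)$. By the tower property, $\EE[\zeta_\ell|G,F_\ell]$ is the conditional expectation of $\sum_{\ell'\ge\ell}(\mu(G,F_{\ell'})-\mu(F_{\ell'}))$ given $(G,F_\ell)$. By Cauchy--Schwarz and Lemma~\ref{lem:pin}, its squared norm is at most $T\,I(G;\bX|F_\ell)$. So Lemma~\ref{lem:waste} applies to each $\zeta_\ell$, and
\[
\Av\sum_\ell\|\EE[\zeta_\ell|W_B,F_\ell]\|^2\le T^2n\kappa\lambda^2 .
\]
Lemma~\ref{lem:pin} also gives $\Av\sum_\ell\|\Delta_\ell\|^2\le\Av H(W_B)\le n\kappa$. By Cauchy--Schwarz, the average of \eqref{eq:expand} is at most $2Tn\kappa\lambda$. Divide by $T^2$. \qed

\subsection{From one bundle to $b$ bundles}

We next show that two independent tuples lead to nearly the same posterior means. Each tuple may also be given a little extra information of its own.

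\begin{lemma}\label{lem:agree}
Let $0<\alpha<1$, and let $n$ be large in terms of $\alpha$. Let $(\bX,U)$ be independent of the $J$'s. For each $b$-tuple $A$, let $V_A$ be a function of $\bX$ that determines $W_A$. Suppose that
\begin{equation}\label{eq:cond}
\tfrac1n\Av H(V_A|W_A)+2b\kappa\lambda\le\alpha^3/200 .
\end{equation}
Then there is $\ell_0\le\alpha n$ such that, for independent random $b$-tuples $A$ and $A'$,
\[
\Av\|\mu(V_A,U,O_{\ell_0})-\mu(V_{A'},U,O_{\ell_0})\|^2\le\alpha .
\]
\end{lemma}

\pf Let $R=\lceil12/\alpha\rceil$ and $T=\lfloor\alpha n/R\rfloor$, so that $T\ge\alpha^2n/14$ for large $n$. For each $A$, the sequence $\mu^A_\ell=\mu(V_A,U,O_\ell)$ is a martingale in $[0,1]^N$. Its increments are orthogonal, so some $\ell_0\in\{0,T,\dots,(R-1)T\}$ satisfies $\Av\|\mu^A_{\ell_0+T}-\mu^A_{\ell_0}\|^2\le1/R$. Define $\nu$ using the window of length $T$ that starts at $\ell_0$. Since $\|\mu^A_\ell-\mu^A_{\ell_0}\|$ is nondecreasing for $\ell\ge\ell_0$,
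\[
\Av\|\mu^A_{\ell_0}-\nu(V_A,U)\|^2\le1/R .
\]
By convexity and Lemma~\ref{lem:pin}, with $D=(W_A,U)$ and $G=V_A$,
\[
\|\nu(V_A,U)-\nu(W_A,U)\|^2\le H(V_A|W_A)/T .
\]
Let $\bar\nu=\Av\,\nu(W_A,U)$. Apply the Efron--Stein inequality to $A\mapsto\nu(W_A,U)$, obtaining $f_l$ by deleting the $l$th bundle. Each term is bounded by Lemma~\ref{lem:one}, with $D$ consisting of $U$ and the messages of the other bundles. Thus
\[
\Av\|\nu(W_A,U)-\bar\nu\|^2\le2bn\kappa\lambda/T .
\]
Combining the three bounds with \eqref{eq:cond},
\begin{align*}
\Av\|\mu^A_{\ell_0}-\mu^{A'}_{\ell_0}\|^2&\le2\,\Av\|\mu^A_{\ell_0}-\bar\nu\|^2\\
&\le6\Big(\frac{\alpha}{12}+\frac{14}{\alpha^2}\cdot\frac{\alpha^3}{200}\Big),
\end{align*}
which is less than $\alpha$. \qed

\subsection{From bits to checks}

Lemma~\ref{lem:agree} concerns single bits, on average over the coordinates. A terminal's checks may say nothing about any single bit, and their supports depend on the terminal. The next theorem overcomes both difficulties.

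\begin{theorem}\label{thm:common}
For every positive integer $w$ and all $\epsilon,\rho>0$, there are $L$, $\delta>0$ and $n_0$ with the following property. Consider any halving forest of height $L$, any $b$ with $b\kappa\le\rho$, any code of length $n\ge n_0$, and any function $Z\in\{0,1\}^{wn}$ of $\bX$. Assign a sparse syndrome $S_A$ of $Z$ to each $b$-tuple $A$. Then, for independent random $b$-tuples $A$ and $A'$,
\[
\Av H(S_A|W_A)\le\delta n\ \Longrightarrow\ \Av H(S_A|W_{A'})\le\epsilon n .
\]
\end{theorem}

In other words, $S_A$ is approximately a common function of $W_A$ and $W_{A'}$ in the sense of G\'acs and K\"orner \cite{GK}.

\medskip
\pf \emph{Parameters.} Put $N=wn$. Choose an integer $k\ge6$ such that $\eta=1/k$ satisfies $w(H_b(3\eta)+4\eta)\le\epsilon$. Let $\Lambda_0=1$ and, for $0\le j<k$,
\[
\alpha_j=\Big(\frac{\eta}{(3k)^k\Lambda_j}\Big)^2,\qquad\Lambda_{j+1}=\frac{800w}{\alpha_j^3}.
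\]
The $\Lambda_j$ increase and the $\alpha_j$ decrease. Let $\delta=\alpha_{k-1}^3/800$, and choose $L$ so that $2\rho\lambda\le\alpha_{k-1}^3/400$. Take $n_0$ large enough for Lemma~\ref{lem:agree} with every $\alpha_j$.

\emph{Step 1: bounding arities and degrees.} The degree of a coordinate for $A$ is the number of checks of $S_A$ containing it. The degrees sum to at most $N$. Hence there is $j<k$ for which the degrees lying in $(\Lambda_j,\Lambda_{j+1}]$ sum to at most $\eta N$, on average over $A$. Fix this $j$. Call a coordinate \emph{light} if its degree is at most $\Lambda_j$, and \emph{heavy} if its degree exceeds $\Lambda_{j+1}$.

Discard every check that has arity above $k$, or that contains a coordinate which is neither light nor heavy. On average, at most $2\eta N$ checks are discarded. Let $Z^A$ be the restriction of $Z$ to the heavy coordinates of $A$, of which there are at most $N/\Lambda_{j+1}$. Put $V_A=(W_A,S_A,Z^A)$. Then
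\begin{equation}\label{eq:advice}
\Av H(V_A|W_A)\le\delta n+N/\Lambda_{j+1}\le\alpha_j^3n/400 .
\end{equation}

Let $\Theta$ contain each coordinate independently with probability $\eta$, independently of $\bX$ and the $J$'s. Put $U=(\Theta,Z_\Theta)$. Lemma~\ref{lem:agree} applies with $\alpha=\alpha_j$; write $O=O_{\ell_0}$. For fixed $A,A'$, let
\[
d_a=\EE\,|\mu_a(V_A,U,O)-\mu_a(V_{A'},U,O)| .
\]
By Cauchy--Schwarz, $\Av\sum_ad_a\le N\sqrt{\alpha_j}$.

\emph{Step 2: joint posteriors.} Fix $A$, $A'$ and any set $\sigma$ of at most $k$ coordinates. Let $p$ be the conditional law of $Z_\sigma$ given $(V_A,O,\Theta\setminus\sigma,Z_{\Theta\setminus\sigma})$. Define $p'$ in the same way with $V_{A'}$. We claim that
\begin{equation}\label{eq:joint}
\EE\|p-p'\|_1\le(3k)^k\sum_{a\in\sigma}d_a .
\end{equation}

For $\tau\subseteq\sigma$, let $p[\tau]$ be the mass that $p$ gives to the strings agreeing with the true $Z$ on $\tau$. It is almost surely positive, and $p[\emptyset]=1$. Let $a\in\sigma\setminus\tau$. On the event $\Theta\cap\sigma=\tau$, the ratio $p[\tau\cup\{a\}]/p[\tau]$ equals $\mu_a(V_A,U,O)$ if $Z_a=1$, and one minus this value if $Z_a=0$. The same holds for $p'$ and $V_{A'}$. This event has probability at least $\eta^k$ and is independent of $(p,p',Z)$. Hence
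\[
\EE\left|\frac{p[\tau\cup\{a\}]}{p[\tau]}-\frac{p'[\tau\cup\{a\}]}{p'[\tau]}\right|\le k^kd_a .
\]
Each $p[\tau]$ is a product of such ratios, one for each element of $\tau$, and all ratios lie in $[0,1]$. It follows that $\EE|p[\tau]-p'[\tau]|\le k^k\sum_{a\in\sigma}d_a$.

Given $Z$, a binary string $z\in\{0,1\}^\sigma$ is determined by the set $\tau(z)$ on which it agrees with $Z$. By inclusion--exclusion,
\[
p(z)=\sum_{\tau(z)\subseteq\tau\subseteq\sigma}(-1)^{|\tau\setminus\tau(z)|}\,p[\tau],
\]
and likewise for $p'$. These sums have $3^{|\sigma|}$ terms in total, which proves \eqref{eq:joint}.

\emph{Step 3: guessing the checks.} Fix $A,A'$, and consider an observer who holds $C=(V_{A'},Z^A,U,O)$. Take a retained check $f$ of $S_A$, and let $\sigma$ be its set of light coordinates. The observer knows $p'$ and the heavy inputs of $f$. It guesses the value of $f$ that is more likely when the light inputs are drawn from $p'$.

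Since $V_A$ contains the heavy inputs and the value of $f$, the law $p$ is supported on light inputs that give the correct value. A wrong guess therefore implies $\|p-p'\|_1\ge1$, so its probability is bounded by \eqref{eq:joint}. Each light coordinate lies in at most $\Lambda_j$ checks. Thus, on average over $A,A'$, the expected number of wrong guesses is at most
\[
(3k)^k\Lambda_j\,N\sqrt{\alpha_j}=\eta N .
\]
Guessing $0$ for each discarded check raises this to at most $3\eta N$. There are at most $N$ checks, so Fano's inequality and concavity give $\Av H(S_A|C)\le NH_b(3\eta)$.

Finally, $\Theta$ and the $J$'s are independent of $\bX$, so
\begin{align*}
I(S_A;C|W_{A'})\le{}&H(V_{A'}|W_{A'})+N/\Lambda_{j+1}\\
&+\eta N+\alpha_jn .
\end{align*}
By \eqref{eq:advice} and $\alpha_j\le\eta$, each of the four terms averages at most $\eta N$. Hence $\Av H(S_A|W_{A'})\le N(H_b(3\eta)+4\eta)\le\epsilon n$. \qed

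\medskip
Both applications use the theorem in the following form.

\begin{corollary}\label{cor:msg}
Fix $w$, $\gamma>0$ and rationals $0<\rho_1\le\dots\le\rho_K$. There are $L$, $u$, $Q$ and integers $8\le b_1\le\dots\le b_K$, with $\rho_i\le b_i\kappa\le\rho_i+\gamma$, such that the following holds for each $i$ and every forest with these $L,u$ and at least $Q$ trees.
\begin{itemize}
\item A random $b_i$-tuple is $\rho_i$-admissible with probability at least $3/4$.
\item Suppose a terminal of class $i$ is attached to every $\rho_i$-admissible tuple. Then in any scheme of density $w$, for large $n$, some function $M_i$ of $\bX$ satisfies
\begin{equation}\label{eq:msg}
H(M_i)\ge n(h_i-\gamma),\quad\Av H(M_i|W_A)\le\gamma n,
\end{equation}
where $A$ is a random $b_i$-tuple.
\end{itemize}
\end{corollary}

\pf Take $L$ from Theorem~\ref{thm:common}, with $\epsilon=\gamma/2$ and $\rho=\rho_K+\gamma$. Put $b_i=\lceil(\rho_i+\gamma/2)/\kappa\rceil$. As $u\to0$ we have $\kappa\to0$, while the size of a random bundle divided by $\kappa$ has a fixed law. So for small $u$ the stated bounds on $b_i$ hold and, by the law of large numbers, a random $b_i$-tuple has total size at least $\rho_i$ with probability at least $7/8$. With $Q=4b_K^2$, its bundles lie in distinct trees with probability at least $7/8$.

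Let $S_A$ be the syndrome of the attached terminal if $A$ is admissible, and the empty syndrome otherwise. That terminal receives a function of $W_A$, so \eqref{eq:fano} gives $H(S_A|W_A)=o(n)$. Theorem~\ref{thm:common} then gives $\Av H(S_A|W_{A'})\le\gamma n/2$. Hence, for some admissible $A$, the average over $A'$ alone is at most $\gamma n$. Take $M_i=S_A$. Its entropy is bounded below by \eqref{eq:fano}. \qed

\section{Broadcast with Side Information}\label{sec:cut}

\subsection{Fundamental Limits}

\begin{theorem}\label{thm:cut}
Let $0<\rho_1\le\dots\le\rho_K$ be rational, let $w>h_K$ be an integer, and put
\[
\Phi=\sum_{i=1}^K\frac{h_i-h_{i-1}}{\rho_i}.
\]
\begin{itemize}
\item If $\Phi<1$, every network with $\rho(s;t)\ge\rho_i$ for all $i$ and $t\in\cT_i$ has a scheme of density $w$.
\item If $\Phi>1$, some network with $\rho(s;t)=\rho_i$ for all $i$ and $t\in\cT_i$ has no scheme of density $w$.
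\end{itemize}
\end{theorem}

To see the size of the loss, suppose $h_1>0$ and that the min-cuts are guaranteed to be at least $\beta h_i$. Unrestricted codes need only $\beta>1$. At any fixed density $w>h_K$, the threshold is instead
\[
\beta^*=\sum_{i=1}^K\Big(1-\frac{h_{i-1}}{h_i}\Big).
\]
This equals $1+\frac12+\dots+\frac1K$ when $h_i=ih_1$. It tends to $K$ as the ratios $h_{i-1}/h_i$ tend to zero.

\textbf{Example:} Let $X$ be a fair bit, and let $Y_1$ and $Y_2$ be copies of $X$ erased with probabilities $1/4$ and $1/2$. Min-cuts of $0.37$ and $0.74$ exceed the cut-set requirement by $48\%$, but give $\Phi=75/74$. So for every $w$, some network with these min-cuts has no scheme of density $w$.

\medskip
\pf Suppose $\Phi<1$. Let $r_0=0$ and $r_i=h_i+\gamma$ for $i\ge1$, with $\gamma>0$ so small that $\sum_i(r_i-r_{i-1})/\rho_i<1$. Devote slightly more than a fraction $(r_i-r_{i-1})/\rho_i$ of every edge to multicasting a message of rate $r_i-r_{i-1}$ to $\cT_{\ge i}$. This is priority encoding \cite{PET}, and it shows that $r\in\cR(\cG)$. Now apply Lemma~\ref{lem:forward}.

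Suppose $\Phi>1$. Choose $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
\sum_i\frac{h_i-h_{i-1}}{\rho_i+\gamma}>1+\frac{(K+1)\gamma}{\rho_1}.
\end{equation}
Take one forest as in Corollary~\ref{cor:msg}, with all trees fed by $s$. For each $i$, attach a terminal of class $i$ to every $\rho_i$-admissible tuple. The min-cuts are as required. Assume that a scheme of density $w$ exists, and let $M_1,\dots,M_K$ satisfy \eqref{eq:msg}.

The rest follows the converse for multilevel diversity coding \cite{PET,YZ}. For a random $b$-tuple $A$, let $g_i(b)=\Av H(W_A|M^i)/b$, where $M^0$ is constant. The bundles are i.i.d.\ and conditioning reduces entropy, so the increments of $b\mapsto b\,g_i(b)$ are nonincreasing. Hence $g_i$ is nonincreasing. Put $b_0=1$, so that $g_0(b_0)\le n\kappa$. For a random $b_i$-tuple $A$,
\begin{align*}
H(M_i|M^{i-1})-\gamma n&\le\Av I(M_i;W_A|M^{i-1})\\
&=b_i\big(g_{i-1}(b_i)-g_i(b_i)\big)\\
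&\le b_i\big(g_{i-1}(b_{i-1})-g_i(b_i)\big).
\end{align*}
Divide by $nb_i\kappa$ and sum over $i$. The right side telescopes, and we obtain
\[
\sum_i\frac{H(M_i|M^{i-1})}{n(\rho_i+\gamma)}\le1+\frac{K\gamma}{\rho_1}.
\]
The weights $1/(\rho_i+\gamma)$ are nonincreasing, and $H(M^i)\ge n(h_i-\gamma)$. By summation by parts, the left side is at least $\sum_i(h_i-h_{i-1})/(\rho_i+\gamma)-\gamma/\rho_1$. This contradicts \eqref{eq:gamma}. \qed

\subsection{Comparison with the classical hard networks}

The converses of \cite{PET,YZ} concern combination networks. There, $s$ feeds relays through edges of capacity $c$, and a terminal of class $i$ reads $\rho_i/c$ relays. These networks cannot give Theorem~\ref{thm:cut}, because the relaxation suggested in \cite{SCM} works on them.

Indeed, take $w\ge\rho_K$ and let $Z$ be a random binning into $wn$ bits. Let each relay forward an independently chosen set of $\lfloor cn\rfloor$ of these bits. With high probability, a terminal of class $i$ collects at least $wn(1-e^{-\rho_i/w})-o(n)$ distinct bits. This approaches the cut-set bound as $w$ grows, however many relays there are.

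\section{Reversing the Duality}\label{sec:dual}

We now start from an arbitrary degraded message set problem. Let $\cG$ have $m$ terminals in $K$ classes, let $0<r_1\le\dots\le r_K$ be rational, and fix $w$ and $\gamma>0$.

\begin{const}(The extension $\cG^*$)
\begin{itemize}
\item Take $L,u,Q$ and the $b_i$ from Corollary~\ref{cor:msg}, with $\rho_i=r_i$.
\item Turn the terminals of $\cG$ into relays, which have no side information.
\item For each $i$, add a separate forest, in which each node of $\cT_{\ge i}$ feeds $Q$ trees.
\item Attach a terminal of class $i$ to every $r_i$-admissible tuple of the $i$th forest.
\end{itemize}
\end{const}

\begin{theorem}\label{thm:dual}
The network $\cG^*$ has the following properties.
\begin{enumerate}
\item If $\rho(s;t)\ge r_i$ in $\cG$ for all $i$ and $t\in\cT_i$, then every terminal of class $i$ in $\cG^*$ has min-cut $r_i$.
\item If $r\in\cR(\cG)$, then $\cG^*$ has a scheme of density $w$ for every source with $h_K<w$ and $h_i<r_i$ for all $i$.
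\item If $\cG^*$ has a scheme of density $w$ for some source with $h_i\ge r_i-\gamma$ for all $i$, then
\[
\big(\max\{r_i-22Km\gamma,\,0\}\big)_{i=1}^K\in\cR(\cG).
\]
\end{enumerate}
\end{theorem}

Thus, for a source with $r_i-\gamma\le h_i<r_i$, unrestricted codes succeed on $\cG^*$ as soon as $\cG$ meets the cut-set condition. Schemes of density $w$ succeed only if $\cG$ supports a degraded message set at nearly the same rates.

\medskip
\pf 1) A terminal of class $i$ can draw a flow of value $r_i$ through its forest, taking some fraction $\theta_t$ of it from each $t\in\cT_{\ge i}$. In $\cG$ there is a flow of value $r_i$ from $s$ to each such $t$. Their convex combination with weights $\theta_t$ supplies the forest. The last edge bounds the min-cut by $r_i$.

2) For rates $r'_i$ just below $r_i$, all nodes feeding the $i$th forest can decode the same $\lfloor nr'_i\rfloor$ bits. They can then act as a single source and multicast these bits through the forest. So $r\in\cR(\cG^*)$, and Lemma~\ref{lem:forward} applies.

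3) Fix a code of the scheme with $n$ large. Let $M_i$ be given by Corollary~\ref{cor:msg} for the $i$th forest. A random $b_i$-tuple $A$ of that forest satisfies $\Av H(W_A)\le n(r_i+\gamma)$. Together with \eqref{eq:msg}, this gives
\[
n(r_i-2\gamma)\le H(M_i)\le\Av H(M_i,W_A)\le n(r_i+2\gamma).
\]
In particular, $\Av H(W_A|M_i)\le4\gamma n$.

Fix $t\in\cT_{\ge i}$ and draw $2m$ independent random $b_i$-tuples of the $i$th forest. The joint entropy of their messages given $M_i$ averages at most $8m\gamma n$. The number of their bundles that lie in trees fed by $t$ is binomial, with mean at least $2b_i$. By Chebyshev's inequality, it is below $b_i$ with probability at most $2/b_i\le1/4$. Otherwise, the first $b_i$ of these bundles form a random $b_i$-tuple of the $Q$ trees fed by $t$, which is admissible with probability at least $3/4$. So with probability at least $1/2$, the draw contains an admissible tuple fed by $t$ alone. Some such tuple $A^*$ therefore satisfies
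\[
H(W_{A^*}|M_i)\le16m\gamma n .
\]
A terminal of class $i$ is attached to $A^*$, so \eqref{eq:fano} gives $H(W_{A^*})\ge n(r_i-2\gamma)$. Since $W_{A^*}$ is a function of $W_t$,
\begin{align*}
H(M_i|W_t)&\le H(M_i)-H(W_{A^*})+H(W_{A^*}|M_i)\\
&\le(4+16m)\gamma n\le20m\gamma n .
\end{align*}

Now restrict the code to $\cG$. It defines a deterministic broadcast channel from $\bX$ to the outputs $W_t$ of the original terminals, and repeated uses of this channel form a valid code on $\cG$. For $t\in\cT_{\ge j}$,
\[
I(M_j;W_t|M^{j-1})\ge H(M_j|M^{j-1})-20m\gamma n .
\]
By superposition coding, class $i$ can receive messages $1,\dots,i$ at a total rate, per channel use, that approaches at least
\[
H(M^i)-20Km\gamma n\ge n(r_i-22Km\gamma).
\]
Dividing by $n$ completes the proof. \qed

\section{Final Remarks}

We have shown that suitable networks force terminals which decode from sparse checks to share those checks approximately. This makes nested syndromes optimal, in the worst case, among schemes of a fixed density. It also turns the duality of \cite{SCM} into an approximate reduction in both directions.

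The density must be fixed before the network is chosen. On a given network, every successful code has some finite density in the sense of Definition~\ref{def:scheme}, since $Z$ may be taken to list all the messages $W_t$. Our networks are also extremely large and use very small capacities. We have not determined how fast the necessary density grows with the size of the network.

Finally, the results are not lower bounds on running time. They do not cover decoders that use the side information while undoing the network code, or Tanner graphs with terminal-specific hidden variables. They show that an efficient scheme which beats degraded message sets on every network must leave the model of Definition~\ref{def:scheme}, or let its density grow with the network.

\end{document}
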